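# The Optimal Standard Error Adjustment for the Adaptive Lasso under Random Collinearity

Claude

*Autonomous unpublished manuscript*

**Abstract.** SEA-lasso counters collinearity by multiplying each OLS-based weight of the adaptive lasso by a standard error. We ask which function of the standard error should be used. We consider Gaussian linear models with $p\to\infty$ predictors, a fixed fraction of which have nonzero coefficients of a common magnitude. The threshold of a method is the magnitude beyond which its solution path contains the true signed model. For the Wishart model matrices on which SEA-lasso was first tested, with $\limsup p/n<1$, we find the first-order thresholds of OLS-adaptive lasso and SEA-lasso. In units of a typical standard error both are of order $\log p$, while the square root of the standard error gives order $(\log p)^{3/4}$. This order is optimal among nonrandom nondecreasing adjustments, and we determine the optimal constant. The results extend to a class of orthogonally invariant, severely collinear designs. In this class the best power is fixed by the growth of the smallest eigenvalues and cannot be read from the condition index.

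**Key Words:** collinearity; hard edge; sign recovery; solution path; variable selection.

## 1 Introduction

Collinearity is a basic obstacle to variable selection. Consider the linear model $\mathbf y=\mathbf X\boldsymbol\beta+\boldsymbol\epsilon$, where $\mathbf X$ is an $n\times p$ model matrix with $p<n$ and columns of norm $\sqrt n$. A weighted lasso estimate minimizes

$$\|\mathbf y-\mathbf X\boldsymbol\beta\|_2^2+2\lambda\sum_{j=1}^p w_j|\beta_j|,\tag{1}$$

and the minimizers for $\lambda>0$ form its solution path. Equal weights give the lasso (Tibshirani, 1996). The weights $w_j=1/|\hat\beta_j|$, where $\hat{\boldsymbol\beta}$ is the OLS estimate, give OLS-adaptive lasso (Zou, 2006).

Qian and Yang (2013) observed that the OLS weights deteriorate under collinearity. They proposed SEA-lasso, with weights $w_j=s_j/|\hat\beta_j|$, where $s_j$ is the standard error of $\hat\beta_j$. Much of their evidence comes from simulations in which the covariance matrix of the predictors is drawn from Wishart$(p,I_p)$. Their theorems keep the eigenvalues of $\mathbf X^T\mathbf X/n$ away from zero, and show that SEA-lasso then shares the oracle property of OLS-adaptive lasso.

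This leaves open whether $s_j$ is the right multiplier. It is a natural choice, since it turns the weight into a reciprocal $t$-statistic. But selection depends on the most extreme of many weights, and under collinearity the $t$-statistics are strongly dependent.

We know of no earlier theorem that identifies a best adjustment. Huang, Ma and Zhang (2008) and Zou and Zhang (2009) give sufficient conditions for the consistency of adaptive methods. Van de Geer, Bühlmann and Zhou (2011) study the weighted irrepresentable condition. For OLS weights in our setting, their sufficient condition for it requires coefficients of order $\sqrt{p\log p}$ typical standard errors. Wainwright (2009) obtains sharp thresholds for the unweighted lasso with Gaussian designs. Kelner, Koehler, Meka and Rohatgi (2024) rescale the lasso to obtain prediction bounds when the covariance matrix has few outlying eigenvalues.

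In this article, we study the weights $\psi(s_j)/|\hat\beta_j|$ when the errors are Gaussian and a fixed fraction of the coefficients are nonzero with a common magnitude. For the Wishart design with $\limsup p/n<1$, the lasso path misses the true signed model at every magnitude. With $\psi(s)=s^a$ and $0\le a\le1$, the threshold is of order

$$(\log p)^{3/4+|a-1/2|/2}$$

typical standard errors. Thus OLS-adaptive lasso and SEA-lasso are the two worst members of this family in order of magnitude, and the best member lies halfway between them. We also find the smallest threshold, with its constant, over all nonrandom nondecreasing $\psi$.

Section 2 gives the general setting and describes the results. Section 3 treats two families of designs and explains the square root. Section 4 lists what remains open. The formal theorems and all proofs are in the Appendix.

## 2 Standard Error Adjustments

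### 2.1 Definition

Let $\boldsymbol\epsilon$ be $\mathrm N(\mathbf 0,\sigma^2I_n)$ and independent of $\mathbf X$. Let $\boldsymbol\beta=b\,(z_1,\dots,z_q,0,\dots,0)^T$, with $b>0$ and fixed signs $z_k=\pm1$. Put

$$\boldsymbol\xi=\hat{\boldsymbol\beta}-\boldsymbol\beta,\qquad s_j^2=\hat\sigma^2[(\mathbf X^T\mathbf X)^{-1}]_{jj},$$

where $\hat\sigma^2$ is the residual sum of squares divided by $n-p$. Neither $\boldsymbol\xi$ nor $s_j$ depends on $b$.

An *adjustment* is a measurable function $\psi:(0,\infty)\to(0,\infty)$, which may change with $p$. It defines the weights

$$w_j=\psi(s_j)/|\hat\beta_j|.\tag{2}$$

We say that the path *contains the true model* if, for some $\lambda>0$, the minimizer of (1) has the same sign vector as $\boldsymbol\beta$. The *threshold* of $\psi$ is the random variable

$$b^*(\psi)=\inf\{b'>0:\text{ the path contains the true model for every }b>b'\}.$$

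Write $L=\log p$ and $d=p-q$. Angle brackets denote averages over all $p$ coordinates, as in $\langle s^2\rangle=p^{-1}\sum_js_j^2$. We write $A\sim B$ if $A/B\to1$ in probability, and $A\asymp B$ if $A/B$ and $B/A$ are both $O_p(1)$.

The model matrix is obtained by scaling the columns of a random matrix $\mathbf X^\circ=(\mathbf X_1^\circ,\mathbf X_2^\circ)$, whose blocks have $q$ and $d$ columns. Let $\mathbf G=\mathbf X^{\circ T}\mathbf X^\circ/n$ be partitioned in the same way, and define

$$\tau^2=\|\mathbf G_{21}\mathbf G_{11}^{-1}\|_F^2/d.$$

We assume the following conditions as $p\to\infty$.

(a) $q/p\to\theta\in(0,1)$ and $n-p\to\infty$. The matrix $\mathbf G$ is almost surely nonsingular, and $\mathbf X^\circ\mathbf O$ has the law of $\mathbf X^\circ$ for every orthogonal $\mathbf O$.

(b) $\operatorname{tr}\mathbf G\sim p$, and $\lambda_{\max}(\mathbf G)$, $1/\lambda_{\min}(\mathbf G_{11})$ and $1/\tau$ are $O_p(1)$.

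(c) There are $\alpha\in(0,1)$ and a nonrandom positive $\ell=O(p^{-2})$ for which the numbers $\mu_i=\lambda_i(\mathbf G)/\ell$ are *regular*. This means that $1/\min_i\mu_i=O_p(1)$ and that $F(u)=\sum_iu/(u+\mu_i)$ satisfies, for all $\delta,\omega>0$,

$$\lim_{u_0\to\infty}\limsup_{p\to\infty}P\Big(\sup_{u_0\le u\le L^\omega}|F(u)/u^\alpha-1|>\delta\Big)=0.\tag{3}$$

The function $F(u)$ is a smoothed count of the eigenvalues below $u\ell$, so $\alpha$ describes how they accumulate near zero. A typical standard error has the size

$$h=\sigma/\sqrt{np\ell}.$$

### 2.2 Thresholds of the adjusted lasso

Under (a)–(c), Theorem 2 in the Appendix shows that

$$b^*(\text{OLS-adaptive lasso})\sim\tau\langle\xi^2\rangle^{1/2}L,\qquad b^*(\text{SEA-lasso})\sim\sqrt\alpha\,\tau\langle s^2\rangle^{1/2}L.$$

Note that $E(\langle\xi^2\rangle\mid\mathbf X)\sim\langle s^2\rangle$. SEA-lasso therefore replaces the realized OLS error by its root mean square and gains a factor $\sqrt\alpha$. Both thresholds are of order $hL$.

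A partial adjustment improves the order. Under the same conditions, $\psi(s)=s^{1-\alpha}$ has a threshold of order $hL^{(1+\alpha)/2}$, and every other power in $[0,1]$ has a threshold of larger order. Theorem 3 shows that the smallest threshold among nonrandom nondecreasing adjustments is asymptotically

$$b_{\rm opt}=C_\alpha\,\tau\,h^\alpha\langle s^{2-2\alpha}\rangle^{1/2}L^{(1+\alpha)/2},\qquad C_\alpha^2=\Big(\frac2{1+\alpha}\Big)^{1+\alpha}(1-\alpha)^{\alpha-1}.\tag{4}$$

### 2.3 Computation

For any weights (2), the path is obtained by dividing column $j$ by $w_j$ and running LARS (Efron, Hastie, Johnstone and Tibshirani, 2004), as in Zou (2006). The optimal order can be reached without knowing $\alpha$ or $h$. Under (a)–(c), Theorem 3 shows that the weights

$$w_j=(s_j+\langle s\rangle)/|\hat\beta_j|\tag{5}$$

have threshold $O_p(b_{\rm opt})$. Adding a constant to a standard error is a device known from microarray analysis (Tusher, Tibshirani and Chu, 2001).

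## 3 Examples

### 3.1 Wishart model matrices

Draw $\Sigma$ from Wishart$(p,I_p)$, sample $n$ rows from $\mathrm N(\mathbf 0,\Sigma)$, and center and scale the columns. This design was used by Zhao and Yu (2006) and Qian and Yang (2013). Suppose that $q/p\to\theta\in(0,1)$ and $\limsup p/n<1$. We show in section 5.2 that (a)–(c) hold with

$$\alpha=\frac12,\qquad h^2=\frac{\sigma^2p}{n-p},\qquad \tau^2\sim\frac q{p-q}+\frac q{n-q}.\tag{6}$$

Table 1 lists the resulting thresholds.

Table 1: Asymptotic thresholds for Wishart model matrices

| method | threshold |
|---|---|
| lasso | $\infty$ |
| OLS-adaptive lasso | $\tau\langle\xi^2\rangle^{1/2}\log p$ |
| SEA-lasso | $\tau(\langle s^2\rangle/2)^{1/2}\log p$ |
| $\psi(s)=s^a$, $0\le a\le1$ | order $h(\log p)^{3/4+\lvert a-1/2\rvert/2}$ |
| best nonrandom nondecreasing $\psi$ | $(128/27)^{1/4}\,\tau\,(h\langle s\rangle)^{1/2}(\log p)^{3/4}$ |

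### 3.2 Rationalization of the square root

Plot $|\hat\beta_j|$ against $s_j$ for the zero coefficients. The coordinates most likely to enter the path wrongly are those with large $|\hat\beta_j|/\psi(s_j)$. A good adjustment should therefore follow the upper envelope of the plot.

If the $t$-statistics were independent given $\mathbf X$, this envelope would be the line $s\sqrt{2\log p}$, which suggests SEA-lasso. For the design of section 3.1, Theorem 1 shows that the envelope at standard errors of order $h$ is instead the parabola

$$\hat\beta^2=hs\sqrt{8\log p}.$$

Relative to this curve, OLS-adaptive lasso puts too little weight on coordinates with large standard errors. SEA-lasso puts too little weight on those with small standard errors.

Theorem 1 also shows that the largest absolute $t$-statistic among the zero coefficients of this design is asymptotically $\sqrt{\log p}$. The Bonferroni critical value exceeds it by the factor $\sqrt2$.

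### 3.3 The best adjustment and the condition index

Qian and Yang (2013) choose between weights by the condition index $\kappa$, the logarithm of the condition number of $\mathbf X^T\mathbf X$. This index does not determine the best power.

Fix $\alpha\in(0,1)$ and take $n,p,q$ as in (a). Let $\mathbf G$ have Haar distributed eigenvectors. Give it the eigenvalues $p^{-2}i^{1/\alpha}$ for $i\le p^\alpha$, and let its other eigenvalues alternate between $1/2$ and $3/2$. Section 5.2 shows that (a)–(c) hold, so the best power is $1-\alpha$. Yet $\kappa=\log(3p^2/2)+o_p(1)$ for every $\alpha$. Every power in $(0,1)$ is thus optimal for some design with this same condition index.

## 4 Further Extensions

Our results concern the presence of the true signed model on the path. They do not address the choice of $\lambda$ by BIC, or the case $q=o(p)$. They also do not cover NSEA-lasso, the second proposal of Qian and Yang (2013), whose weights depend on a preliminary lasso fit.

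For Wishart designs the gain $(\log p)^{1/4}$ grows slowly. We make no claim about its size at moderate $p$, where a numerical study of the weights (5) would be useful.

## 5 Appendix

Section 5.1 states and proves the theorems. Section 5.2 verifies their conditions for the examples. "With high probability" means with probability tending to one.

### 5.1 Theorems and Proofs

Theorem 1 describes the extreme OLS estimates, Theorem 2 treats the power adjustments, and Theorem 3 gives the optimum.

**Theorem 1.** Assume (a)–(c), and let $A_\alpha=\alpha^{-\alpha}(1-\alpha)^{\alpha-1}$. Then:

1. $\max_{j>q}|\hat\beta_j|/s_j\sim\sqrt{2\alpha L}$;
2. for each fixed $x>0$, $\ \max\{\hat\beta_j^2:j>q,\ s_j\le xh\}\sim A_\alpha(2L)^\alpha x^{2-2\alpha}h^2$.

**Theorem 2.** Assume (a)–(c), and let $\psi_a(s)=s^a$. Then:

1. with high probability, there is no $b>0$ for which the lasso path contains the true model;
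2. $b^*(\psi_0)\sim\tau\langle\xi^2\rangle^{1/2}L$ and $b^*(\psi_1)\sim\sqrt\alpha\,\tau\langle s^2\rangle^{1/2}L$;
3. for each fixed $a\in[0,1]$, $\ b^*(\psi_a)\asymp hL^{e(a)}$, where
$$e(a)=1-\tfrac12\min\{a,\ (1-a)(1-\alpha)/\alpha\}.$$

**Theorem 3.** Assume (a)–(c), and define $b_{\rm opt}$ by (4). Then $b_{\rm opt}\asymp hL^{(1+\alpha)/2}$, and:

1. every sequence of nonrandom nondecreasing adjustments satisfies $b^*(\psi)\ge(1-o_p(1))\,b_{\rm opt}$;
2. the adjustment $\psi(s)=s^{1-\alpha}+L^{-\alpha/4}h^{-\alpha}s$ satisfies $b^*(\psi)\sim b_{\rm opt}$;
3. the weights (5) have threshold $O_p(b_{\rm opt})$.

We use four standard facts. The first three follow from concentration on the sphere and bounds for Gaussian matrices (see Vershynin, 2018). The fourth is a Chernoff bound.

(F1) If $\mathbf v$ is uniform on the unit sphere of $\mathbb R^m$, then $P(\sqrt m|v_1|>t)\le2e^{-t^2/2}$.

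(F2) If the law of a symmetric $m\times m$ matrix $\mathbf Q$ is invariant under orthogonal conjugation, then the largest absolute entry of $\mathbf Q-(\operatorname{tr}\mathbf Q/m)I$ is $O_p(\|\mathbf Q\|\sqrt{\log m/m})$.

(F3) Any $k$ columns of an $m\times m$ Haar matrix have the law of $\boldsymbol\Gamma(\boldsymbol\Gamma^T\boldsymbol\Gamma)^{-1/2}$, where $\boldsymbol\Gamma$ is an $m\times k$ standard normal matrix. Also, $\|\boldsymbol\Gamma^T\boldsymbol\Gamma/m-I\|=O_p(\sqrt{k/m})$.

(F4) If $a_i>0$ and the $g_i$ are independent standard normal variables, then $P(\sum a_ig_i^2\le\delta\sum a_i)\le\sqrt{e\delta}$.

We also need some consequences of regularity. For $T=\sum_i1/\mu_i$ and every $u>0$,

$$F(u)/u\le T\le(1/u+1/\min_i\mu_i)F(u).$$

Taking $u$ to be a large constant gives $T\asymp1$. Together with (3), this gives

$$\sup_{0<u\le L^\omega}F(u)/u^\alpha=O_p(1).\tag{7}$$

The definition of $F$ also gives

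$$\#\{i:\mu_i\le u\}\le2F(u),\qquad\sum_{\mu_i>u}1/\mu_i\le2F(u)/u.\tag{8}$$

Let $\boldsymbol\Omega=\sigma^2(n\mathbf G)^{-1}$ and $\boldsymbol\xi^\circ=(n\mathbf G)^{-1}\mathbf X^{\circ T}\boldsymbol\epsilon$. Given the design, $\boldsymbol\xi^\circ$ is $\mathrm N(\mathbf 0,\boldsymbol\Omega)$, and

$$\xi_j=G_{jj}^{1/2}\xi_j^\circ,\qquad s_j^2=(\hat\sigma/\sigma)^2G_{jj}\Omega_{jj}.\tag{9}$$

The proofs of the theorems rest on four lemmas.

**Lemma 1.** Under (a)–(c):

1. $\hat\sigma\sim\sigma$, $\ \max_j|G_{jj}-1|=o_p(1)$, and $\max_j(s_j+|\xi_j|)=O_p(h\sqrt L)$.
2. $\langle\xi^2\rangle\asymp h^2$, and $\langle s^r\rangle\asymp h^r$ for fixed $r\in[0,2]$. These averages change by a factor $1+o_p(1)$ if they are taken over $j\le q$ only, or over $j>q$ only.
3. If the eigenvalues of $\boldsymbol\Omega_{22}$ are written as $dh^2/\mu_i$, then these $\mu_i$ are regular with the same $\alpha$.

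*Proof of Lemma 1.* The first two claims follow from $n-p\to\infty$ and (F2). Write $\lambda_i=\lambda_i(\mathbf G)$ and

$$\boldsymbol\Omega=ph^2\,\mathbf O\operatorname{diag}(\ell/\lambda_i)\mathbf O^T,$$

with $\mathbf O$ Haar and independent of the eigenvalues. Since $\sum\ell/\lambda_i\asymp1$, we have $\langle s^2\rangle\asymp h^2$. By (F1), $\max_{j,i}pO_{ji}^2=O_p(L)$, so $\max_js_j=O_p(h\sqrt L)$.

By (F4) and Markov's inequality, $\|\boldsymbol\xi^\circ\|^2\asymp ph^2$. The direction of $\boldsymbol\xi^\circ$ is uniform, so (F1) gives the bound on $\max_j|\xi_j|$.

Jensen's inequality bounds $\langle s^r\rangle$ from above. Each row of $\mathbf O$ is a normalized Gaussian vector. By (F4), the expected fraction of indices with $\Omega_{jj}\le\delta h^2\sum\ell/\lambda_i$ is therefore at most $\sqrt{2e\delta}+o(1)$. Markov's inequality gives the lower bound for $\langle s^r\rangle$.

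The pairs $(s_j,\xi_j)$ are exchangeable, so an average over either block is the mean of a sample drawn without replacement. Chebyshev's inequality and part 1 complete part 2.

For part 3, interlacing gives $1/\min\mu_i=O_p(1)$. With $f(x)=x/(1+x)$, the smoothed count of the new $\mu_i$ is

$$\operatorname{tr}f\big(u(p/d)\,\mathbf O_2\operatorname{diag}(\ell/\lambda_i)\mathbf O_2^T\big),$$

where $\mathbf O_2$ consists of the last $d$ rows of $\mathbf O$. Delete the terms with $\lambda_i/\ell>L^{\omega'}$. By (7) and (8), this changes both the original and the new count by $O_p(L^{\omega-(1-\alpha)\omega'})$, uniformly in $u\le L^\omega$. This is $o_p(1)$ for large $\omega'$.

Only $O_p(L^{\omega'})$ columns of $\sqrt{p/d}\,\mathbf O_2$ remain. By (F3), they form a matrix whose singular values are all $1+o_p(1)$. The two truncated counts therefore agree up to a factor $1+o_p(1)$, uniformly in $u$. □

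For the rest of section 5.1, $\mu_i$ and $F$ refer to $\boldsymbol\Omega_{22}$.

We next separate the eigenvectors of $\boldsymbol\Omega_{22}$ from the rest of the data. Let $\mathbf O$ now be an eigenvector matrix of $\boldsymbol\Omega_{22}$, chosen as a function of $\boldsymbol\Omega_{22}$. Let $\mathcal F$ be generated by $(\mathbf X^\circ,\boldsymbol\epsilon)$, and let $\mathbf V$ be an independent $d\times d$ Haar matrix. Replace $\mathbf X_2^\circ$ by $\mathbf X_2^\circ\mathbf O\mathbf V^T$. By (a) the law of the data is unchanged, and we work with the new data.

The replacement does not affect $\tau$, $\hat\sigma$, the $\mu_i$, or $G_{kk},s_k,\xi_k$ for $k\le q$. These are therefore $\mathcal F$-measurable. Moreover,

$$\boldsymbol\Omega_{22}=dh^2\,\mathbf V\operatorname{diag}(1/\mu_i)\mathbf V^T,\qquad\boldsymbol\xi_2^\circ=h\sqrt d\,\mathbf V(\eta_i/\sqrt{\mu_i})_i,\qquad\mathbf G_{21}\mathbf G_{11}^{-1}=\mathbf V\boldsymbol\Pi.\tag{10}$$

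Here $\boldsymbol\Pi$ and $\boldsymbol\eta$ are $\mathcal F$-measurable, $\|\boldsymbol\Pi\|=O_p(1)$ by (b), and $\boldsymbol\eta$ is standard normal given the $\mu_i$. For $\mathbf g\in\mathbb R^d$ define

$$U(\mathbf g)=\sum_i\frac{\eta_ig_i}{\sqrt{\mu_i}},\qquad S(\mathbf g)=\Big(\sum_i\frac{g_i^2}{\mu_i}\Big)^{1/2},\qquad\rho^2=\sum_i\frac{\eta_i^2}{\mu_i}.$$

By Lemma 1, $h^2\rho^2=\|\boldsymbol\xi_2^\circ\|^2/d\sim\langle\xi^2\rangle$, so $\rho\asymp1$.

Let $\mathbf P_1$ be the projection onto the columns of $\mathbf X_1^\circ$, and put

$$\boldsymbol\zeta=\mathbf X_2^{\circ T}(I-\mathbf P_1)\boldsymbol\epsilon=\sigma^2\boldsymbol\Omega_{22}^{-1}\boldsymbol\xi_2^\circ.$$

Set $b_0=hL^{1/2+\alpha/4}$, so that $\max_j|\xi_j|=o_p(b_0)$. For $b\in[b_0,\infty]$ and $k\le q$, define

$$v_k(b)=\frac{G_{kk}^{1/2}\psi(s_k)z_k}{1+z_k\xi_k/b},\qquad\mathbf c(b)=\mathbf V\boldsymbol\Pi\mathbf v(b),\qquad\bar\psi^2=\frac1q\sum_{k\le q}\psi(s_k)^2.$$

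The entries of $\boldsymbol\zeta$ and $\mathbf c(b)$, and the rows of $\mathbf V$, are indexed by $j>q$. We take $\operatorname{sgn}(0)=1$.

The next lemma replaces the rows of $\mathbf V$ by independent Gaussian vectors. For earlier uses of such couplings in extreme value problems, see Jiang (2005) and Erdős and McKenna (2022).

**Lemma 2.** Assume (a)–(c), and let $\psi$ be nonrandom. On an enlarged probability space there are standard normal $\mathbf g_j\in\mathbb R^d$ and $Z_j\in\mathbb R$, $j>q$, independent of each other and of $\mathcal F$, with the following property. Write $U_j=U(\mathbf g_j)$ and $S_j=S(\mathbf g_j)$. Uniformly in $j>q$ and $b\in[b_0,\infty]$,

$$\xi_j=(1+o_p(1))h\{U_j+O_p(p^{-1/3})\},\qquad s_j=(1+o_p(1))h\{S_j+O_p(L^{-1/\alpha})\},\tag{11}$$

$$\operatorname{sgn}(\zeta_j)\,c_j(b)=\tau\bar\psi\{Z_j+o_p(\sqrt L)\}.\tag{12}$$

*Proof of Lemma 2.* Fix $\omega$ with $(1-\alpha)\omega\ge1+2/\alpha$. Let $\mathcal E\subset\mathbb R^d$ be spanned by $(\eta_i/\sqrt{\mu_i})_i$, by $(\eta_i\sqrt{\mu_i})_i$, and by the coordinate vectors with $\mu_i\le L^\omega$. By (7) and (8), $\dim\mathcal E=O_p(L^\omega)$. Let the columns of $\mathbf B$ be an $\mathcal F$-measurable orthonormal basis of $\mathcal E$.

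Put $v_k^*=\psi(s_k)z_k$. We first show that

$$\|\boldsymbol\Pi\mathbf v^*\|\sim\sqrt d\,\tau\bar\psi,\qquad\|\mathbf B^T\boldsymbol\Pi\mathbf v^*\|=o_p(\sqrt d\,\bar\psi).\tag{13}$$

Multiplying $\mathbf X_1^\circ$ on the right by a fixed orthogonal matrix preserves the law of the data. It leaves $\mathcal E$ unchanged and multiplies $\boldsymbol\Pi$ on the right by the same matrix. Thus (F2) applies to $\mathbf Q=\boldsymbol\Pi^T\boldsymbol\Pi$ and to $\mathbf Q=\boldsymbol\Pi^T\mathbf B\mathbf B^T\boldsymbol\Pi$. Their traces are $d\tau^2$ and $O_p(L^\omega)$, respectively.

A diagonal orthogonal matrix also leaves every $s_k$ unchanged. In proving (13) we may therefore treat the $z_k$ as independent random signs. Over these signs, $\mathbf v^{*T}\mathbf Q\mathbf v^*$ has mean $\sum_kQ_{kk}\psi(s_k)^2$ and variance at most $2(q\bar\psi^2)^2\max_{k\ne l}Q_{kl}^2$. By (F2),

$$\mathbf v^{*T}\mathbf Q\mathbf v^*=\bar\psi^2\{\operatorname{tr}\mathbf Q+o_p(q)\},$$

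which proves (13).

We now construct the coupling. Let $\mathbf e$ be the unit vector along $(I-\mathbf B\mathbf B^T)\boldsymbol\Pi\mathbf v^*$, which is nonzero with high probability. Given $\mathcal F$, the frame $(\mathbf V\mathbf B,\mathbf V\mathbf e)$ is uniform. We may thus write

$$\mathbf V\mathbf B=\boldsymbol\Gamma(\boldsymbol\Gamma^T\boldsymbol\Gamma)^{-1/2},\qquad\mathbf V\mathbf e=\frac{(I-\mathbf P)\mathbf Z'}{\|(I-\mathbf P)\mathbf Z'\|}.$$

Here $\boldsymbol\Gamma$ and $\mathbf Z'$ are independent and standard normal given $\mathcal F$, and $\mathbf P$ projects onto the columns of $\boldsymbol\Gamma$.

By (F3), the rows of $\sqrt d\,\mathbf V\mathbf B$ are uniformly within $O_p(p^{-1/3})$ of the rows $\boldsymbol\Gamma_j$. Also, $\|\mathbf P\mathbf Z'\|_\infty$ is at most $\|(\mathbf V\mathbf B)^T\mathbf Z'\|$ times the largest row norm of $\mathbf V\mathbf B$, so it is $o_p(1)$. Since $\|(I-\mathbf P)\mathbf Z'\|^2/d=1+O_p(p^{-1/3})$, we obtain $\|\sqrt d\,\mathbf V\mathbf e-\mathbf Z'\|_\infty=o_p(1)$.

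Let $\mathbf g_j$ be $\mathbf B\boldsymbol\Gamma_j$ plus an independent standard normal vector in $\mathcal E^\perp$, and let $Z_j=\operatorname{sgn}(\zeta_j)Z_j'$. The vector $\boldsymbol\zeta$ is a multiple of $\mathbf V(\eta_i\sqrt{\mu_i})_i$, so it is determined by $\mathcal F$ and $\boldsymbol\Gamma$. The stated independence follows.

Let $\boldsymbol\gamma_j$ be row $j$ of $\sqrt d\,\mathbf V$. By (10), $\xi_j^\circ=hU(\boldsymbol\gamma_j)$ and $\Omega_{jj}^{1/2}=hS(\boldsymbol\gamma_j)$. Uniformly in $j$, the projection of $\boldsymbol\gamma_j-\mathbf g_j$ onto $\mathcal E$ has norm $O_p(p^{-1/3})$, and the entries of $\boldsymbol\gamma_j-\mathbf g_j$ are $O_p(\sqrt L)$. Hence $U(\boldsymbol\gamma_j-\mathbf g_j)=O_p(p^{-1/3})$. By (7) and (8),

$$S(\boldsymbol\gamma_j-\mathbf g_j)^2=O_p(p^{-2/3}+L^{1-(1-\alpha)\omega})=O_p(L^{-2/\alpha}).$$

Together with (9), this proves (11).

To prove (12), split $\boldsymbol\Pi\mathbf v^*$ into its component along $\mathbf e$ and its component in $\mathcal E$. Use (13), and apply (F1) to the second component conditionally on $\mathcal F$. This gives (12) with $\mathbf V\boldsymbol\Pi\mathbf v^*$ in place of $\mathbf c(b)$.

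Finally, put $\Delta=\max_{k\le q}|\xi_k|/b_0=o_p(1)$. With high probability, a geometric series gives

$$\mathbf v(b)-\mathbf v^*=\sum_{l\ge0}(b_0/b)^l\,\mathbf v^{(l)}.$$

The $\mathbf v^{(l)}$ are $\mathcal F$-measurable and do not depend on $b$. They satisfy $\|\mathbf v^{(0)}\|=o_p(\|\mathbf v^*\|)$ and $\|\mathbf v^{(l)}\|\le2\Delta^l\|\mathbf v^*\|$ for $l\ge1$. By (F1) and a union bound, with high probability

$$\|\mathbf V\boldsymbol\Pi\mathbf v^{(l)}\|_\infty\le\sqrt{(4L+2l)/d}\;\|\boldsymbol\Pi\mathbf v^{(l)}\|\quad\text{for all }l.$$

Summing over $l$ gives $\sup_b\|\mathbf c(b)-\mathbf V\boldsymbol\Pi\mathbf v^*\|_\infty=o_p(\bar\psi\sqrt L)$. □

The third lemma is the main step. It determines the joint extremes of $(Z_j,U_j,S_j)$.

**Lemma 3.** In the setting of Lemma 2, the following hold.

1. We have $\max_j(Z_j^2+U_j^2/\rho^2)\le(2+o_p(1))L$, and
$$\max_jS_j=O_p(\sqrt L),\qquad\max_jS_j^{-1}=O_p(L^{(1-\alpha)/(2\alpha)}),\qquad\max_j\frac{|U_j|}{S_j^{1-\alpha}}=O_p(L^{\alpha/2}).$$

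2. For fixed $r>0$, uniformly over the $j$ with $S_j\le L^{1/3}$,
$$Z_j^2+2\sqrt{rL/\alpha}\;|U_j|/S_j\le(2+r+o_p(1))L,\tag{14}$$
$$Z_j^2+(rL)^{1-\alpha}\,U_j^2/S_j^{2-2\alpha}\le(2+r+o_p(1))L.\tag{15}$$

3. Fix $\nu,\delta\in(0,1)$ and $x>0$. With high probability, each of the following events occurs for some $j$ with $Z_j\ge(1-\delta)\sqrt{2(1-\nu)L}$:

   (E1) $U_j^2\ge(1-\delta)\,2\nu\rho^2L$;

   (E2) $U_j^2/S_j^2\ge(1-\delta)\,2\alpha\nu L$;

   (E3) $S_j\le x$ and $U_j^2\ge(1-\delta)A_\alpha(2\nu L)^\alpha x^{2-2\alpha}$.

*Proof of Lemma 3.* For $u>0$ put $x_i=u/(u+\mu_i)$ and

$$K(u)=\sum_i\eta_i^2x_i,\qquad D(u)=\sum_i\log(1+u/\mu_i)=\int_0^u\frac{F(w)}w\,dw.$$

Given the $\mu_i$, the increasing function $K$ has mean $F$ and variance at most $2F$. Chebyshev's inequality along a geometric grid shows that $K$ satisfies (3). Since $K(u)\le u\rho^2$, it also satisfies (7). Integrating $F(w)/w$ as well, we find that, uniformly for $L^{1/4}\le u\le L^\omega$,

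$$K(u)\sim u^\alpha,\qquad D(u)\sim u^\alpha/\alpha.\tag{16}$$

Condition on $\mathcal F$, and let $P_0$ be the standard normal law of $\mathbf g$. Under the probability measure with density $\exp\{-uS^2/2+D(u)/2\}$ relative to $P_0$, the $g_i$ are independent $\mathrm N(0,1-x_i)$. Under that measure $\sqrt u\,U$ is $\mathrm N(0,K(u))$. It follows that

$$E\Big[\exp\Big\{\frac{1-1/L}2\Big(Z_j^2+\frac{uU_j^2}{K(u)}\Big)-\frac{uS_j^2}2+\frac{D(u)}2\Big\}\,\Big|\,\mathcal F\Big]=L.$$

Identities of this kind underlie the method of mixtures for self-normalized sums (de la Peña, Klass and Lai, 2004).

Consider the grid of points $u=(1+1/L)^i$ in $[L^{-2/\alpha},L^{2/\alpha}]$, which has at most $L^2$ elements for large $p$. By Markov's inequality and a union bound, with probability at least $1-1/L$,

$$(1-1/L)\Big(Z_j^2+\frac{uU_j^2}{K(u)}\Big)+D(u)\le uS_j^2+2L+8\log L\tag{17}$$

for all $j$ and all grid points $u$.

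The first bound in part 1 is a union bound for $\chi^2_2$ variables. The second follows from $S_j^2\le T\|\mathbf g_j\|_\infty^2$. For the third, take a grid point with $u^\alpha/\alpha\sim4L$ in (17), which gives $uS_j^2\ge(2-o_p(1))L$.

These bounds show that, with high probability, every $rL/S_j^2$ lies within the range of the grid. Use the nearest grid point $u$ in (17). With $r=1$, the bound $K(u)=O_p(u^\alpha)$ gives $U_j^2=O_p(Lu^{\alpha-1})$ uniformly in $j$. This is the last claim of part 1.

If $S_j\le L^{1/3}$, then (16) applies to this $u$, and (17) becomes

$$Z_j^2+u^{1-\alpha}U_j^2+u^\alpha/\alpha\le(2+r+o_p(1))L.$$

Dropping the third term gives (15). Applying the arithmetic-geometric mean inequality to the second and third terms gives (14).

For part 3, the requirement on $Z_j$ has probability $p^{-(1-\delta)^2(1-\nu)+o(1)}$. By independence, it suffices to show that each of (E1)–(E3) has $P_0$-probability at least $p^{-\nu+o_p(1)}$. For (E1) this is the normal tail estimate, since $U$ is $\mathrm N(0,\rho^2)$.

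For the other two events we change the measure. Take nonrandom $t\ge1$ and $u\in[L^{1/2},L^{2/\alpha}]$, and define a probability measure $P_1$ by

$$\log\frac{dP_1}{dP_0}=t\sqrt u\,U-\frac{uS^2}2+\frac{D(u)}2-\frac{t^2K(u)}2.$$

Under $P_1$, the variables $\sqrt{u/\mu_i}\,g_i$ are independent $\mathrm N(t\eta_ix_i,x_i)$. Hence $\sqrt u\,U$ is $\mathrm N(tK(u),K(u))$. Also, $uS^2$ has mean $t^2\sum\eta_i^2x_i^2+F(u)$ and variance at most four times this mean.

The function $K$ is concave, so (16) implies $uK'(u)\sim\alpha u^\alpha$. Therefore

$$\sum_i\eta_i^2x_i^2=K(u)-uK'(u)\sim(1-\alpha)u^\alpha.$$

By Chebyshev's inequality, there is a set of $P_1$-probability $1-o_p(1)$ on which, uniformly,

$$uU^2\sim t^2u^{2\alpha},\qquad uS^2\sim u^\alpha\{(1-\alpha)t^2+1\},\qquad\log\frac{dP_1}{dP_0}\sim\frac{u^\alpha}2\Big(\alpha t^2+\frac1\alpha-1\Big).$$

For (E2), take $t^2=1/\alpha$ and $u^\alpha=2\alpha\nu L$. On this set $U^2/S^2\sim2\alpha\nu L$.

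For (E3), take $x'$ slightly smaller than $x$, and put

$$u=\frac{2(1-\alpha)\nu L}{\alpha x'^2},\qquad t^2=\frac{2\nu L}{\alpha u^\alpha}.$$

Then $t\to\infty$, and on this set $S\sim x'$ and $U^2\sim A_\alpha(2\nu L)^\alpha x'^{\,2-2\alpha}$.

In both cases $\log(dP_1/dP_0)\sim\nu L$ on the set. Its $P_0$-probability is therefore $p^{-\nu+o_p(1)}$. □

The last lemma links these extremes to the path. It uses the optimality conditions in the manner of Zhao and Yu (2006) and Wainwright (2009).

**Lemma 4.** In the setting of Lemma 2, there is a nonnegative $\delta_p=o_p(1)$ with the following property. Put

$$M^+=\max_{j>q}\frac{(|Z_j|+\delta_p\sqrt L)\,|\xi_j|}{\psi(s_j)},\qquad M^-=\max_{j>q}\frac{(Z_j-\delta_p\sqrt L)\,|\xi_j|}{\psi(s_j)}.$$

With high probability, the path contains the true model for every $b>\max(b_0,\tau\bar\psi M^+)$, and for no $b$ with $b_0\le b<\tau\bar\psi M^-$.

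*Proof of Lemma 4.* In the coordinates of $\mathbf X^\circ$, the coefficients are $\beta_j^\circ=G_{jj}^{-1/2}\beta_j$ and the weights are $G_{jj}^{1/2}w_j$. With high probability, $G_{kk}^{1/2}w_kz_k=v_k(b)/b$ for all $b\ge b_0$ and $k\le q$. By the KKT conditions, the minimizer of (1) has the true signs if and only if the vector

$$\boldsymbol\beta_1^\circ+(n\mathbf G_{11})^{-1}\{\mathbf X_1^{\circ T}\boldsymbol\epsilon-\lambda\mathbf v(b)/b\}\tag{18}$$

has signs $z_1,\dots,z_q$ and

$$|b\zeta_j/\lambda+c_j(b)|\le b\,G_{jj}^{1/2}\psi(s_j)/|\xi_j|\quad\text{for all }j>q.\tag{19}$$

For every $\lambda>0$, the left side of (19) is at least $\operatorname{sgn}(\zeta_j)c_j(b)$. The claim about $M^-$ thus follows from (12). The factors $G_{jj}^{1/2}$ are absorbed into $\delta_p$, since $\max_j|Z_j|=O_p(\sqrt L)$.

For the claim about $M^+$, take $\lambda=b\sigma\sqrt nL^{1/4}/\bar\psi$. Uniformly in $b\ge b_0$, the second term of (18) has Euclidean norm $O_p(\sigma\sqrt{p/n}\,L^{1/4})$. Since $\ell=O(p^{-2})$, we have $\sigma\sqrt{p/n}=O(h)$. This norm is therefore $o_p(b_0)$, and the signs in (18) are correct.

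Given the design, $\zeta_j$ is centered normal with variance at most $\sigma^2nG_{jj}$. Hence $\|\boldsymbol\zeta\|_\infty=O_p(\sigma\sqrt{nL})$, and

$$b\|\boldsymbol\zeta\|_\infty/\lambda=O_p(\bar\psi L^{1/4}).\tag{20}$$

Now (12) gives (19) for $b>\max(b_0,\tau\bar\psi M^+)$. □

By part 1 of Lemma 3, (11) gives $s_j\sim hS_j$ uniformly in $j>q$. The error $O_p(p^{-1/3})$ in (11) remains negligible after division by any fixed power of $S_j$. We use both facts below without further comment.

*Proof of Theorem 1.* Recall that $\hat\beta_j=\xi_j$ for $j>q$. By part 1 of Lemma 3,

$$\max\{|U_j|/S_j:S_j>L^{1/3}\}=O_p(L^{\alpha/6})=o_p(\sqrt L).\tag{21}$$

For the other indices, (14) with $r=2$ gives the upper bound in part 1. The upper bound in part 2 follows from (15) with $r=2(1-\alpha)/\alpha$. The lower bounds follow from (E2) and (E3) on letting $\nu\uparrow1$ and $\delta\downarrow0$, with (E3) applied at a slightly smaller $x$. □

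*Proof of Theorem 2.* For the lasso, the analogue of (19) is $|\zeta_j/\lambda+c_j(\infty)|\le G_{jj}^{1/2}$, where $\mathbf c(\infty)$ is computed with $\psi=1$. This condition does not involve $b$. By (12), $\max_j\operatorname{sgn}(\zeta_j)c_j(\infty)\to\infty$ in probability, which proves part 1.

For $\psi_0$, part 1 of Lemma 3 gives $\max_j|Z_jU_j|\le(1+o_p(1))\rho L$ and $\max_j|U_j|=O_p(\sqrt L)$. Event (E1) with $\nu=1/2$ gives the matching lower bound. Hence $M^\pm\sim h\rho L\sim\langle\xi^2\rangle^{1/2}L$, while $\bar\psi=1$.

For $\psi_1$, write $y_j=|Z_j|/\sqrt L$. When $S_j\le L^{1/3}$, inequality (14) with $r=1$ gives

$$\frac{|Z_jU_j|}{\sqrt\alpha\,LS_j}\le\frac{y_j(3-y_j^2)}2+o_p(1)\le1+o_p(1).$$

The other indices are negligible by (21), and the term containing $\delta_p$ is negligible by Theorem 1. Event (E2) with $\nu=1/2$ gives the matching lower bound. Hence $M^\pm\sim\sqrt\alpha L$, while $\bar\psi\sim\langle s^2\rangle^{1/2}$. Since $hL/b_0\to\infty$, Lemma 4 proves part 2.

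For part 3, write $|U_j|/S_j^a=(|U_j|/S_j^{1-\alpha})\,S_j^{1-\alpha-a}$. By part 1 of Lemma 3, its maximum is

$$O_p(L^{(1-a)/2})\ \text{ if }a\le1-\alpha,\qquad O_p(L^{1/2-(1-a)(1-\alpha)/(2\alpha)})\ \text{ if }a\ge1-\alpha.$$

Event (E1) and the upper bound on $S_j$ show that the first order is attained at an index with $Z_j\ge\sqrt L/2$. Event (E2) and the lower bound on $S_j$ show the same for the second order. Thus $M^\pm\asymp h^{1-a}L^{e(a)}$. Also $\bar\psi\asymp h^a$ and $\tau\asymp1$. Since $e(a)\ge(1+\alpha)/2$, we have $hL^{e(a)}/b_0\to\infty$, and Lemma 4 completes the proof. □

*Proof of Theorem 3.* The order of $b_{\rm opt}$ follows from Lemma 1. In particular, $b_{\rm opt}/b_0\to\infty$ in probability. Put $M_*=C_\alpha h^\alpha L^{(1+\alpha)/2}$.

For part 1, use (E3) with $\nu=\alpha/(1+\alpha)$, for which $2(1-\nu)A_\alpha(2\nu)^\alpha=C_\alpha^2$. Fix $x>0$ and $\delta\in(0,1/2)$. With high probability, some $j>q$ satisfies $s_j\le xh$ and

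$$(Z_j-\delta_p\sqrt L)|\xi_j|\ge(1-\delta)M_*(xh)^{1-\alpha}.$$

Since $\psi$ is nondecreasing, $M^-\psi(xh)\ge(1-\delta)M_*(xh)^{1-\alpha}$. Apply this at the finitely many points $x=\delta(1+\delta)^i\le1/\delta$, $i\ge0$, and use monotonicity again. With high probability,

$$M^-\psi(s)\ge(1-2\delta)M_*s^{1-\alpha}\quad\text{for all }s\in[\delta h,h/\delta].$$

Square this inequality and sum over the $k\le q$ for which $s_k$ lies in the interval. The omitted indices contribute at most

$$(\delta h)^{2-2\alpha}+(\delta/h)^{2\alpha}\,\frac1q\sum_{k\le q}s_k^2$$

to the average of $s_k^{2-2\alpha}$. By Lemma 1, letting $\delta\downarrow0$ yields

$$\bar\psi M^-\ge(1-o_p(1))M_*\langle s^{2-2\alpha}\rangle^{1/2}.$$

Part 1 now follows from Lemma 4.

For part 2, Lemma 1 and the triangle inequality give $\bar\psi\sim\langle s^{2-2\alpha}\rangle^{1/2}$. Take $r=2(1-\alpha)/(1+\alpha)$ in (15) and apply the arithmetic-geometric mean inequality. For $S_j\le L^{1/3}$ this gives

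$$\frac{Z_j^2U_j^2}{S_j^{2-2\alpha}}\le\frac{(2+r+o_p(1))^2L^2}{4(rL)^{1-\alpha}}=(1+o_p(1))C_\alpha^2L^{1+\alpha}.$$

For $S_j>L^{1/3}$ we have $\psi(s_j)\ge(1-o_p(1))L^{\alpha/12}s_j^{1-\alpha}$. By part 1 of Lemma 3, these indices contribute $o_p(M_*)$ to $M^+$, and so does the term containing $\delta_p$. Hence $M^+\le(1+o_p(1))M_*$. Lemma 4 and part 1 give $b^*(\psi)\sim b_{\rm opt}$.

For part 3, note that the choice of $\lambda$ in Lemma 4, the correctness of the signs in (18), and the bound (20) did not require $\psi$ to be nonrandom. The vector $\mathbf c(b)$ is linear in $\psi$. Applying (12) to $\psi_0$ and $\psi_1$ separately gives, for $\psi(s)=s+\langle s\rangle$,

$$\sup_{b\ge b_0}\|\mathbf c(b)\|_\infty=O_p(h\sqrt L).$$

Also $\bar\psi=O_p(h)$. Since $s+\langle s\rangle\ge s^{1-\alpha}\langle s\rangle^\alpha$, part 1 of Lemma 3 gives $\max_{j>q}|\xi_j|/\psi(s_j)=O_p(L^{\alpha/2})$. Thus (19) holds for all $b$ beyond a level that is $O_p(hL^{(1+\alpha)/2})$. □

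### 5.2 Verification of the examples in section 3

**Theorem 4.** Suppose that $q/p\to\theta\in(0,1)$.

1. If $\limsup p/n<1$, the design of section 3.1 satisfies (a)–(c) and (6).
2. If $n-p\to\infty$, the design of section 3.3 satisfies (a)–(c) with the given $\alpha$, and $\kappa=\log(3p^2/2)+o_p(1)$.

We use two known results. First, let $\mathbf A$ be Wishart$(m,I_k)$ with $k\to\infty$ and $\limsup k/m<1$. Then the eigenvalues of $\mathbf A/m$ lie in a fixed compact subset of $(0,\infty)$ with high probability, and $\operatorname{tr}\mathbf A^{-1}\sim k/(m-k)$ (see Pastur and Shcherbina, 2011). Second, if $\mathbf H$ is a $p\times p$ standard normal matrix, then $p\lambda_{\min}(\mathbf H^T\mathbf H)$ converges in law to a positive random variable (Edelman, 1988).

*Proof of Theorem 4.* For part 1 we may take $\mathbf X^\circ=p^{-1/2}\mathbf W\mathbf H$, where $\mathbf W$ is an independent $n\times p$ standard normal matrix with its columns centered. Then $\mathbf G=\mathbf H^T\mathbf M\mathbf H/p$, where $n\mathbf M=\mathbf W^T\mathbf W$ is Wishart$(n-1,I_p)$. Condition (a) is immediate.

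Let $\mathbf H_1$ consist of the first $q$ columns of $\mathbf H$. We have $\operatorname{tr}\mathbf G\sim\operatorname{tr}\mathbf M\sim p$, and

$$\lambda_{\max}(\mathbf G)\le\|\mathbf M\|\,\|\mathbf H\|^2/p,\qquad\lambda_{\min}(\mathbf G_{11})\ge\lambda_{\min}(\mathbf M)\,\lambda_{\min}(\mathbf H_1^T\mathbf H_1/p).$$

This gives all of (b) except the bound on $1/\tau$.

To compute $\tau$, rotate $\mathbb R^p$ so that $\mathbf H_1$ becomes a $q\times q$ matrix $\mathbf J$ above a block of zeros. After the rotation, $\mathbf J$, $\mathbf M$ and the remaining columns $\mathbf H_2$ are independent, and the last two keep their laws. Then

$$\mathbf G_{11}^{-1}\mathbf G_{12}=\mathbf J^{-1}(I,\ \mathbf M_{11}^{-1}\mathbf M_{12})\,\mathbf H_2.$$

Given $\mathbf M_{11}$, the $d$ columns of $\mathbf M_{11}^{-1}\mathbf M_{12}$ are independent $\mathrm N(\mathbf 0,(n\mathbf M_{11})^{-1})$. Apply Chebyshev's inequality over the columns of $\mathbf H_2$ and then over these columns. Finally apply (F2) to $\mathbf M_{11}^{-1}$ in an eigenbasis of $\mathbf J\mathbf J^T$. We obtain

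$$\tau^2\sim\|\mathbf J^{-1}\|_F^2\Big(1+\frac d{n-q}\Big).$$

Since $\|\mathbf J^{-1}\|_F^2=\operatorname{tr}(\mathbf H_1^T\mathbf H_1)^{-1}\sim q/(p-q)$, this is the formula in (6), and (b) follows.

For (c), take $\ell=(n-p)/(np^2)$, which gives the stated $h$. Edelman's theorem gives $\ell/\lambda_{\min}(\mathbf G)=O_p(1)$. We prove (3) by Gaussian integration by parts, a standard method for resolvents (Pastur and Shcherbina, 2011).

Condition on $\mathbf M$, on the event that $\|\mathbf M^{-1}\|$ is bounded by a fixed constant. For $u\le L^\omega$ put $t=u\ell$ and

$$\mathbf Y=\mathbf M^{1/2}\mathbf H,\qquad\mathbf R=(\mathbf G+tI)^{-1},\qquad f=t\operatorname{tr}\mathbf R,\qquad m^2=pt\operatorname{tr}\mathbf M^{-1}.$$

Then $\mathbf G=\mathbf Y^T\mathbf Y/p$, and $f$ is the count $F(u)$ of condition (c). The ratio $m^2/u$ does not depend on $u$ and tends to one in probability. With the trace inner product and derivatives taken in $\mathbf Y$, direct calculation gives

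$$\begin{aligned}
t\langle\mathbf M^{-1}\mathbf Y,\mathbf Y\mathbf R\rangle&=m^2-r_1,& r_1&=pt^2\operatorname{tr}\{\mathbf M^{-1}(\mathbf Y\mathbf Y^T/p+tI)^{-1}\},\\
t\operatorname{div}(\mathbf Y\mathbf R)&=f^2-r_2,& r_2&=t\operatorname{tr}(\mathbf G\mathbf R^2),\\
t\langle\nabla f,\mathbf Y\mathbf R\rangle&=-2r_3,& r_3&=t^2\operatorname{tr}(\mathbf G\mathbf R^3).
\end{aligned}$$

We have $0\le r_2,r_3\le f$. Since $\mathbf Y$ is square, $0\le r_1\le pt\|\mathbf M^{-1}\|f\le f$ for large $p$.

Apply the identity $E\langle\mathbf M^{-1}\mathbf Y,\Phi\rangle=E\operatorname{div}\Phi$ to $\Phi=t(f-m)\mathbf Y\mathbf R$. This yields

$$E\{(f-m)^2(f+m)\}=E\{(f-m)(r_2-r_1)+2r_3\}\le E\big[f\{(f-m)^2+3\}\big].$$

Hence

$$mE(f-m)^2\le3Ef\le3m+3\{E(f-m)^2\}^{1/2},$$

so $E(f-m)^2\le16$ whenever $m\ge1$. Chebyshev's inequality along a geometric grid, together with the monotonicity of $F$, gives (3) with $\alpha=1/2$.

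For part 2, let $\boldsymbol\Lambda$ be the diagonal matrix of the prescribed eigenvalues. Take $\mathbf X^\circ=\sqrt n\,\mathbf W\boldsymbol\Lambda^{1/2}\mathbf O^T$, where $\mathbf O$ is Haar and $\mathbf W$ is now a fixed matrix with orthonormal centered columns. Condition (a) and the claims in (b) about $\operatorname{tr}\mathbf G$ and $\lambda_{\max}(\mathbf G)$ are immediate.

Let $\mathbf P$ project onto the eigenvectors with $i\le p^\alpha$. Then $\mathbf G\succeq(I-\mathbf P)/2$, and (F3) gives $\|\mathbf P_{11}\|=\theta+o_p(1)$. Hence $\lambda_{\min}(\mathbf G_{11})\ge(1-\theta)/2-o_p(1)$.

By (F2), applied to $\mathbf G$ and $\mathbf G^2$, the off-diagonal part of every column of $\mathbf G$ has squared norm $1/4+o_p(1)$. Its direction is uniform, so concentration on the sphere gives $\|\mathbf G_{21}\|_F^2\sim q(1-\theta)/4$. Since $\|\mathbf G_{11}\|\le3/2$, it follows that $1/\tau=O_p(1)$.

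Finally, put $k_\alpha=\int_0^\infty(1+x^{1/\alpha})^{-1}dx$ and $\ell=p^{-2}k_\alpha^{-1/\alpha}$. Then $\mu_i=(k_\alpha i)^{1/\alpha}$ for $i\le p^\alpha$. Comparing the sum with an integral gives $F(u)=u^\alpha+O(1)$ for $u\le L^\omega$, which proves (c). The value of $\kappa$ follows because $\max_j|G_{jj}-1|=o_p(1)$. □
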